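# Knowledge Transfer in Batch Reinforcement Learning Needs Only the Action Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for transfer in batch reinforcement learning usually require the rewards, transitions or $Q^*$ functions of the tasks to be close, or to differ in a simple way. We show that it is enough to relate their *action effects*: the changes in reward and in next-state density caused by switching actions. The target's baseline reward and dynamics may be unknown and unrelated to the sources, even though they change the optimal policy.

Suppose transition densities are bounded, the logging policy is known and randomized, and the target's effects lie in the pointwise span of those of $K$ known sources. Then $\widetilde O(K/\epsilon^2)$ target trajectories, times a polynomial in the horizon, yield an $\epsilon$-optimal policy. The state space is arbitrary, and no smoothness, low rank or value-function class is assumed. When the sources must be learned, we determine the minimax regret over Hölder-smooth tasks up to logarithms and attain it adaptively in polynomial time. In the same model, transfer does not improve the rate for estimating $Q^*$ at all.

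## 1 Introduction

A hospital adopting a treatment protocol, or a firm entering a new market, usually has little data of its own and much data from elsewhere. Chen, Chen and Jing (2024) made this a statistical problem for discounted Markov decision processes (MDPs). They compare two tasks through their rewards and transition densities, show that small differences make the $Q^*$ functions close, and transfer through fitted $Q$-iteration (FQI). Their work raises a basic question: *what must two tasks share for data from one to replace data from the other?*

Populations often differ in how they evolve when left alone, while agreeing better on how they respond to an intervention. Accordingly, write each reward and transition density as a *baseline*, its value at a reference action, plus an *action effect*. In a one-stage problem the baseline is irrelevant to the decision. In a sequential problem it determines the value of the states to which an action leads. Tasks with identical effects can therefore have opposite optimal policies. The unknown baseline is as complex as an entire Markov reward process, so one might expect to pay a nonparametric rate for it.

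We prove that the baseline costs only a parametric rate. Theorem 4.4 gives regret $\widetilde O(\sqrt{K/n_0})$ on an arbitrary state space, where $n_0$ is the target sample size. Theorems 4.6 and 4.8 treat $\kappa$-smooth tasks on $[0,1]^d$, with $n_1$ samples per source and an effect discrepancy of size $h$ and smoothness $\kappa'$. Up to logarithms, the minimax regret is

$$
\mathfrak r(n_0,n_1,h)=\underbrace{n_1^{-\frac{\kappa}{2\kappa+d}}}_{\text{source effects}}+\underbrace{n_0^{-1/2}}_{\text{target baseline}}+\underbrace{h^{\frac{d}{2\kappa'+d}}\,n_0^{-\frac{\kappa'}{2\kappa'+d}}}_{\text{effect discrepancy}}. \tag{1}
$$

When $h=0$, the curse of dimensionality falls entirely on the sources. Yet the target's $Q^*$ still cannot be estimated faster than $n_0^{-\kappa/(2\kappa+d)}$. An analysis that bounds regret by the error in $Q^*$ therefore cannot see this gain.

Our algorithm follows a value iteration whose iterates it never represents; it only draws unbiased samples of them from target trajectories. The main difficulty is that the contrasts of these iterates range over an infinite-dimensional class, even when the sources are known. We overcome this by projecting each observation onto a small subspace *that depends on its next state*. A recursive spectral construction makes these projections stable under operator-norm errors, which is the accuracy that sources of the minimax size provide.

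### 1.1 Literature and Organization

**Batch Reinforcement Learning.** Standard bounds scale with the complexity of a value-function class (Munos and Szepesvári, 2008; Chen and Jiang, 2019; Xie and Jiang, 2021). Another line estimates action contrasts (Murphy, 2003; Robins, 2004; Shi et al., 2024; Pan and Schölkopf, 2024; Cao and Zhou, 2024). Our pseudo-responses are clipped versions of the regret-adjusted outcomes of Murphy and Robins, which Cao and Zhou also unroll in MDPs. Rates in that line depend on the complexity of a contrast class. Remark 1 shows that such complexity bounds cannot give our rate.

**Transfer Learning.** Supervised methods learn from the source and then correct a simple difference (Li, Cai and Li, 2022; Cai and Pu, 2024). Carrying treatment effects across populations is a classical aim of causal inference (Hotz, Imbens and Mortimer, 2005), and Greenewald et al. (2017) allow arbitrary baseline rewards in bandits. The next state plays a role here similar to a surrogate outcome (Athey et al., 2019). Recursive halving of dimension appears, for a different purpose, in Hardt and Talwar (2010).

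**Transfer Learning for RL.** The closest work is Chen, Chen and Jing (2024), whose discrepancy is an $\ell_1$ distance between sieve coefficients of the full rewards and transitions. Luo, Gan and Cong (2026) replace their two steps by a joint fit. Guo (2026) links tasks through Gaussian processes. Chai, Chen and Fan (2025) and Chen et al. (2026) combine a simple reward difference with an estimated transition density ratio. Agarwal et al. (2023) introduced the pointwise span condition for full transition kernels, extending the mixtures of Modi et al. (2020). They assume a shared low-rank representation and learn the target online. We impose the span condition on effects alone and assume no rank bound.

**Organization.** Section 2 defines the problem and Section 3 gives the algorithm. Section 4 states the upper and lower bounds. All proofs are in the supplementary materials.

## 2 Statistical Framework

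**The MDPs.** Task $0$ is the target and tasks $1,\dots,K$ are sources. They share a standard Borel state space $\mathcal X$ with a reference probability measure $\lambda$, actions $\{1,\dots,m\}$, and a discount factor $\gamma\in(0,1)$. Put $H=(1-\gamma)^{-1}$. Task $k$ has rewards in $[-1,1]$ with mean $r^{(k)}(x,a)$, and transition density $\rho^{(k)}(y\mid x,a)$ with respect to $\lambda$.

The target has initial density $\nu$ and optimal value functions $Q^*$ and $V^*$. We write $v^\pi$ for the expected discounted target return of a policy $\pi$, and call $v^*-v^\pi$ its regret.

**The Target and Source Data.** We observe independent target trajectories $(X_{i,t},A_{i,t},R_{i,t},X_{i,t+1})_{0\le t<T}$, generated by a stationary Markov behavior policy $b$. As in Chen, Chen and Jing (2024), the data are split into $\Upsilon$ folds, one per iteration. Each target fold has $n_0\ge2$ trajectories, and our algorithm needs $T\ge\Upsilon$. The sources are either given as models or observed through $\Upsilon$ folds of $n_1$ independent transitions each.

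**Similarity of Action Effects.** Define $\Delta f(x,a)=f(x,a)-f(x,1)$, and define $\Delta\rho(y\mid x,a)$ in the same way. We relate the tasks by

$$
\begin{aligned}
\Delta r^{(0)}(x,a)&=\sum_{k=1}^K\bar\alpha_k\,\Delta r^{(k)}(x,a)+\delta_r(x,a),\\
\Delta\rho^{(0)}(y\mid x,a)&=\sum_{k=1}^K\alpha_k(y)\,\Delta\rho^{(k)}(y\mid x,a)+\delta_\rho(y\mid x,a).
\end{aligned} \tag{2}
$$

The numbers $\bar\alpha_k$, the functions $\alpha_k$ and the remainders are all unknown. The simplest case is *shared effects*: $K=1$, unit coefficients and zero remainders. Relation (2) says nothing about the baselines $r^{(0)}(\cdot,1)$ and $\rho^{(0)}(\cdot\mid\cdot,1)$.

For a probability space $(\mathcal U,\omega)$ and a kernel $\eta$ on $\mathcal U\times\mathcal X$, let

$$
\|\eta\|_{\rm op}=\sup_{\|\varphi\|_{L^2(\omega)}\le1}\Big\|\int\eta(u,\cdot)\varphi(u)\,\omega(du)\Big\|_{L^2(\lambda)}.
$$

This is at most the $L^2(\omega\otimes\lambda)$ norm of $\eta$, and can be much smaller.

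## 3 Batch Learning with Effect Transfer

### 3.1 Effect Transfer on a General State Space

**Projection regression.** Our subroutine estimates $\mathbb E[W\mid X]$ from triples $(X_i,U_i,W_i)_{i\le n}$, where $U$ is a side variable in $(\mathcal U,\omega)$. It takes a dictionary $\Psi:\mathcal U\times\mathcal X\to\mathbb R^q$ and optional correction features $\phi:\mathcal X\to\mathbb R^{q'}$. Let

$$
\mathcal L_u=\{(\Psi(u,X_i)^\top\beta)_{i\le n}:\beta\in\mathbb R^q\}\subset\mathbb R^n,
$$

and let $\Pi$ be the orthogonal projection onto $\{(\phi(X_i)^\top\theta)_{i\le n}:\theta\in\mathbb R^{q'}\}$. Start from $\Omega_0=I-\Pi$. While $J_l=\operatorname{rank}\Omega_l$ is positive:

- let $\Pi_{l,u}$ be the orthogonal projection onto $\Omega_l\mathcal L_u$;
- let $\Omega_{l+1}$ project onto the eigenvectors of $\int\Pi_{l,u}\,\omega(du)$ with eigenvalues above $2q/J_l$.

With $\mathbf e_i$ the coordinate vectors of $\mathbb R^n$, set

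$$
S_u=\Pi+\sum_l(\Omega_l-\Omega_{l+1})\Pi_{l,u},\qquad \hat z=\sum_{i=1}^nW_i\,S_{U_i}\mathbf e_i. \tag{3}
$$

The vector $\hat z$ estimates the regression function at the sample points. To extend it, let $\Phi(x)=(\Psi(\cdot,x),\phi(x))\in L^2(\omega)^q\oplus\mathbb R^{q'}$, and take a positive $B\ge\sup_x\|\Phi(x)\|$. The output is $\hat g(x)=\langle\Phi(x),\hat w\rangle$, where

$$
\hat w=\arg\min_w\ \frac1n\sum_{i=1}^n\big(\hat z_i-\langle\Phi(X_i),w\rangle\big)^2+\frac{B^2}{n}\|w\|^2. \tag{4}
$$

The subspaces $\mathcal L_u$ may together span all of $\mathbb R^n$. The variance is nevertheless small, because each observation passes through only one low-rank matrix $S_u$.

**Algorithm 1 (Effect Transfer Iteration).** Set $\Gamma_0=0$. For $\tau=1,\dots,\Upsilon$, do the following with fold $\tau$.

1. For each target trajectory and each $a\ne1$, compute
$$
Y_i^\tau=\sum_{t=1}^{\tau-1}\gamma^t\{R_{i,t}+\Gamma_{\tau-t}(X_{i,t},A_{i,t})\},\qquad
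Z_{i,a}=\frac{\mathbb I(A_{i,0}=a)}{b(a\mid X_{i,0})}-\frac{\mathbb I(A_{i,0}=1)}{b(1\mid X_{i,0})}.
$$
2. **Step I.** Obtain reward and transition dictionaries from the sources.
3. **Step II.** For each $a\neq1$, run two projection regressions on $X_{i,0}$. The first has response $Z_{i,a}R_{i,0}$ and a constant side variable. The second has response $Z_{i,a}Y_i^\tau$ and a side variable determined by $X_{i,1}$. Let $\hat g_\tau(\cdot,a)$ be the sum of the outputs, and let $\hat g_\tau(\cdot,1)=0$.
4. Set $\Gamma_\tau(x,a)=\min\{2H,\ \max_{a'}\hat g_\tau(x,a')-\hat g_\tau(x,a)\}$.

Return the greedy policy $\hat\pi$ of $\hat g_\Upsilon$.

When source models are given, the dictionaries are $(\Delta r^{(k)}(x,a))_{k\le K}$ and $(\Delta\rho^{(k)}(y\mid x,a))_{k\le K}$. The side variable is $X_{i,1}$ itself, with $\omega=\lambda$, and there are no correction features.

### 3.2 Effect Transfer with Sieve Function Approximation

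Now let $\mathcal X=[0,1]^d$ with Lebesgue measure, and suppose the sources must be learned. Divide $\mathcal X$ into congruent cubes $I_1,\dots,I_p$. Let $\xi$ be an orthonormal basis of the piecewise polynomials of degree at most a fixed $\ell$, each element supported on one cube. Let $\phi$ be the analogous basis on $p'$ cubes. At iteration $\tau$, define the next-state features

$$
\zeta=\big(b(1\mid\cdot)\xi,\ \dots,\ b(m\mid\cdot)\xi,\ \bar\Gamma\xi\big),\qquad
\bar\Gamma(y)=\frac1{2H}\sum_ab(a\mid y)\Gamma_{\tau-1}(y,a)\in[0,1].
$$

For a vector indexed like $\zeta$, a subscript $u$ selects the coordinates belonging to $I_u$.

For source $k$ and action $a$, let $\hat\Sigma$ and $\hat\Xi$ be the averages over fold $\tau$ of $\mathbb I(A=a)\xi(X)\xi(X)^\top$ and $\mathbb I(A=a)\xi(X)\zeta(X')^\top$. Here $X'$ is the next state. With $c_0$ the constant of Section 4, solve the semidefinite program

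$$
\hat\Theta\in\arg\min\big\{\|\hat\Sigma\Theta-\hat\Xi\|:\ \max_{j,j'}|\Theta_{jj'}|\le c_0/p\big\}, \tag{5}
$$

where the norm is spectral. Put $\hat t^{(k)}(x,a)=\hat\Theta^\top\xi(x)$. The side variable is the index of the cube containing $X_{i,1}$, the measure $\omega$ is uniform on $\{1,\dots,p\}$, and the transition dictionary is

$$
\Psi(u,x)=\sqrt p\,\big(\Delta\hat t^{(k)}_u(x,a)\big)_{k\le K}.
$$

For rewards, replace $\zeta(X')$ by $R$ and $c_0/p$ by $p^{-1/2}$ in (5). This gives estimates $\hat r^{(k)}$ and the dictionary $(\Delta\hat r^{(k)})_{k\le K}$. The whole procedure consists of semidefinite programs, eigendecompositions and ridge regressions of polynomial size.

## 4 Theory

**Assumption 4.1.** For a constant $c_0\ge4$:

(a) $\rho^{(0)}\le c_0$ and $c_0^{-1}\le\nu\le c_0$;

(b) the target behavior policy is known, and $b\ge c_0^{-1}$.

Condition (a) is also imposed by Chen, Chen and Jing (2024). Condition (b) describes a randomized pilot study. Unlike that paper, we need a known $b$ and trajectories of logarithmic length. Theorem 4.8 shows that the dimension-free rate fails if $b$ is unknown or if only single transitions are observed.

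The analysis rests on two lemmas. The first concerns the value iteration that the algorithm follows implicitly. Set $\widetilde V_0=0$ and

$$
F_\tau(x,a)=r^{(0)}(x,a)+\gamma\!\int\!\widetilde V_{\tau-1}(y)\rho^{(0)}(y\mid x,a)\,\lambda(dy),\qquad
\widetilde V_\tau(x)=\sum_ab(a\mid x)(F_\tau+\Gamma_\tau)(x,a).
$$

Let $e_\tau(x)=\max_a|\hat g_\tau-\Delta F_\tau|(x,a)$, and define

$$
D_1=\gamma H,\qquad D_{\tau+1}=\gamma(D_\tau+2c_0\|e_\tau\|_1),\qquad M_\tau=8H+2D_\tau.
$$

Write $\mathbb E_\tau$ for expectation given all data used before iteration $\tau$. These data determine $F_\tau$ and $M_\tau$.

**Lemma 4.2 (Error propagation).** *Under Assumption 4.1(a), the following hold for any rule that computes $\hat g_\tau$ from the first $\tau$ folds.*

*(i) We have $\gamma\|\widetilde V_{\tau-1}\|_\infty\le M_\tau$. For a trajectory in fold $\tau$,*

$$
\mathbb E_\tau[Y^\tau\mid X_0,A_0,X_1]=\gamma\widetilde V_{\tau-1}(X_1),\qquad \mathbb E_\tau[(Y^\tau)^2\mid X_0,A_0,X_1]\le M_\tau^2.
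$$

*(ii) If $\mathbb E_\tau\|e_\tau\|_1\le\epsilon M_\tau$ for every $\tau$, then $\mathbb E[v^*-v^{\hat\pi}]\le60c_0H^3\epsilon+2H^2\gamma^\Upsilon$.*

**Lemma 4.3 (Projection regression).** *Let $(X_i,U_i,W_i)_{i\le n}$ be i.i.d., where $X$ has density between $c_0^{-1}$ and $c_0$. Suppose $U$ given $X=x$ has $\omega$-density $f(u\mid x)\le c_0$, and $\mathbb E[W^2\mid X,U]\le M^2$. Put $\mu(u,x)=f(u\mid x)\,\mathbb E[W\mid X=x,U=u]$, and take any decomposition*

$$
\mu(u,x)=\Psi(u,x)^\top\beta(u)+\phi(x)^\top\theta(u)+\eta(u,x). \tag{6}
$$

*Let $w^\circ=(\beta,\int\theta\,d\omega)$, $\bar\eta=\sup_x\|\eta(\cdot,x)\|_{L^2(\omega)}$ and $L=\log_2(2n)$. Then $g(x)=\mathbb E[W\mid X=x]$ satisfies*

$$
\mathbb E\|\hat g-g\|_1\le C\bigg\{M\sqrt{\frac{q'+qL}{n}}+\frac{B\|w^\circ\|}{\sqrt n}+\sqrt{qL}\Big(\|\eta\|_{\rm op}+\bar\eta\sqrt{\frac Ln}\Big)\bigg\},
$$

*where $C$ depends only on $c_0$.*

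### 4.1 Theoretical Results on a General State Space

**Theorem 4.4.** *Suppose Assumption 4.1 holds. Let the given source models $r^{(k)},\rho^{(k)}$ be bounded by $c_0$ in absolute value, and let (2) hold with*

$$
\sum_k|\bar\alpha_k|\le c_0,\qquad \sup_y\sum_k|\alpha_k(y)|\le c_0,\qquad
\max_a\big\{\|\delta_r(\cdot,a)\|_2+\|\delta_\rho(\cdot\mid\cdot,a)\|_{\rm op}\big\}\le\varepsilon.
$$

*Then Algorithm 1 with $B=2c_0\sqrt K$ satisfies*

$$
\mathbb E[v^*-v^{\hat\pi}]\le CH^3\sqrt{K\log n_0}\,\Big(\sqrt{\frac{\log n_0}{n_0}}+\varepsilon\Big)+2H^2\gamma^\Upsilon,
$$

*where $C$ depends only on $c_0$.*

For $\varepsilon=0$, a total of $\widetilde O(KH^7/\epsilon^2)$ trajectories gives regret $\epsilon$. The baselines and the coefficients $\alpha_k$ need only be bounded and measurable. The source models may also be estimates from independent data, such as neural networks, in which case their errors are absorbed in $\varepsilon$.

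**Remark 1.** The rate does not come from a small class of contrasts. Take $J$ states with uniform $\lambda$ and shared effects. Let $2\Delta\rho(y\mid x,2)$ be a Hadamard matrix with its constant row replaced by zeros. Every $V$ with $|V|\le1/2$ is the optimal value function for some baseline reward. By the Varshamov–Gilbert bound, the possible contrasts $\Delta Q^*$ then include $e^{cJ}$ functions at mutual $L^2$ distance at least $c\gamma J^{-1/2}$. For $J\asymp\sqrt{n_0}$, a covering-number bound $\inf_\epsilon\{\epsilon+\sqrt{\log\mathcal N(\epsilon)/n_0}\}$ is therefore at least of order $n_0^{-1/4}$.

**Remark 2.** If the target effects and $\nu$ are both known, Assumption 4.1(b) can be dropped. The target may even take the same action throughout its data. In the spirit of Rust's (1997) random grids, replace Step II by

$$
\hat g_\tau(x,a)=\Delta r^{(0)}(x,a)+\frac1{n_0}\sum_i\frac{\Delta\rho^{(0)}(X_{i,0}\mid x,a)}{\nu(X_{i,0})}\sum_{t=0}^{\tau-2}\gamma^{t+1}\{R_{i,t}+\Gamma_{\tau-1-t}(X_{i,t},A_{i,t})\}.
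$$

Given $X_{i,0}=y$, the inner sum has the law of $Y^\tau$ given $X_1=y$. So $\hat g_\tau(x,a)$ is unbiased for $\Delta F_\tau(x,a)$, with variance at most $CM_\tau^2/n_0$. Lemma 4.2 gives regret at most $CH^3n_0^{-1/2}+2H^2\gamma^\Upsilon$.

### 4.2 Theoretical Results for Smooth Tasks

Let $\Lambda(\kappa,c)$ be the Hölder ball on $[0,1]^d$. Its members have all derivatives up to order $\lceil\kappa\rceil-1$ bounded by $c$, and those of top order are Hölder with exponent $\kappa-\lceil\kappa\rceil+1$ and constant $c$.

**Assumption 4.5.** Relation (2) holds. For some $0<\kappa\le\kappa'\le\ell$ and $0\le h\le2c_0$, and for all $a$ and $y$:

(a) $r^{(k)}(\cdot,a)$ and $\rho^{(k)}(y\mid\cdot,a)$ belong to $\Lambda(\kappa,c_0)$ for $0\le k\le K$;

(b) $|\bar\alpha_k|\le c_0$ and $\alpha_k\in\Lambda(\kappa,c_0)$, while $\delta_r(\cdot,a)$ and $\delta_\rho(y\mid\cdot,a)$ belong to $\Lambda(\kappa',h)$;

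(c) in each source, the sampled pairs $(X,A)$ have an unknown density between $c_0^{-1}$ and $c_0$.

Condition (a) is the smoothness model of Chen, Chen and Jing (2024). It asks for no regularity in the next state $y$.

**Theorem 4.6.** *Suppose Assumptions 4.1 and 4.5 hold, and $n_1\ge n_0$. Run the algorithm of Section 3.2 with*

$$
\Upsilon=\lceil H\log n_0\rceil,\qquad p\asymp n_1^{\frac d{2\kappa+d}},\qquad p'\asymp1\vee(h^2n_0)^{\frac d{2\kappa'+d}},\qquad B\asymp\sqrt{p'}.
$$

*Then, with $\mathfrak r$ as in (1),*

$$
\mathbb E[v^*-v^{\hat\pi}]\le CH^3\log(n_1)\,\mathfrak r(n_0,n_1,h),
$$

*where $C$ depends only on $c_0,K,d,\ell,\kappa,\kappa'$.*

The operator norm in Lemma 4.3 is what makes this possible. The source transition matrix has order $p^2$ entries. Its sampling noise is of order $\sqrt{p/n_1}$ in operator norm, up to logarithms, but $p/\sqrt{n_1}$ in Frobenius norm.

### 4.3 Selecting the Numbers of Basis Functions

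The tuning parameters can be chosen from the data. At each iteration, let $p\le n_1$ and $p'\le n_0$ range over powers of $2^d$. For each $a$, clip the resulting estimates to $[-6H^2,6H^2]$ and call them $g_1,\dots,g_J$. On $n_0$ further target trajectories, put $W_i=Z_{i,a}(R_{i,0}+Y_i^\tau)$. Following the Scheffé tournament idea, select the candidate minimizing

$$
\mathrm{sc}_j=\max_{j'}\Big|\frac1{n_0}\sum_i\operatorname{sgn}(g_j-g_{j'})(X_{i,0})\,\{g_j(X_{i,0})-W_i\}\Big|.
$$

**Corollary 4.7.** *With this rule, the bound of Theorem 4.6 holds without knowledge of $\kappa$, $\kappa'$ or $h$.*

Given Assumption 4.5(a), condition (b) always holds with zero coefficients, $\kappa'=\kappa$ and $h=2c_0$. Hence the same procedure keeps the target-only rate, up to a logarithm, when the sources are irrelevant.

### 4.4 Minimax Lower Bounds

Let $m=2$, and let $\mathfrak M(h)$ be the class of problems satisfying Assumptions 4.1 and 4.5. Let $N_0$ be the total number of target transitions and $N_1$ the total number per source. The constant $c>0$ below may depend on $\gamma$ and the class constants, but not on $N_0,N_1,T$ or $h$.

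**Theorem 4.8.**

*(a) For every $T$ and every learner,*
$$
\sup_{\mathfrak M(h)}\mathbb E[v^*-v^{\hat\pi}]\ge c\,\mathfrak r(N_0,N_0+N_1,h).
$$

*The remaining bounds hold on $\mathfrak M(0)$, even if the sources are known exactly.*

*(b) Every estimator of $Q^*$ has maximal $L^1$ risk at least $cN_0^{-\kappa/(2\kappa+d)}$.*

*(c) If $T=1$, every learner has maximal expected regret at least $cN_0^{-2\kappa/d}$.*

*(d) If $b$ is not revealed, the bound in (c) holds for every $T$.*

For $T=\Upsilon$ we have $N_0=\Upsilon^2n_0$ and $N_1=\Upsilon n_1$. Part (a) therefore matches Theorem 4.6 up to logarithms, for fixed $\gamma$. Part (b) shows that the policy benefits from transfer while $Q^*$ does not. Parts (c) and (d) rule out a dimension-free exponent without trajectories or without a known behavior policy.

## 5 Conclusion

Transfer in batch reinforcement learning needs only the action effects to be related. An unknown baseline changes the optimal policy, but its cost is parametric on any state space. For smooth tasks this gives the minimax regret (1), attained adaptively in polynomial time. We do not claim that the logarithmic factors or the powers of $H$ are optimal. Partial coverage and online learning of the target remain open.

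# Supplementary Materials

## A Notations and Standard Tools

The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken with respect to $\lambda$. An unmarked norm is the Hilbert norm of a vector or the spectral norm of an operator. Constants $C,c$ may change between lines. Note that Assumption 4.1(b) gives $m\le c_0$. We use four standard results.

**(T1) Matrix Khintchine inequality** (Tropp, 2015, Theorem 4.1.1). For fixed symmetric $n\times n$ matrices $G_i$ and independent uniform signs $s_i$,
$$
\mathbb E\Big\|\sum_i s_iG_i\Big\|\le\Big(2\log(2n)\Big\|\sum_i G_i^2\Big\|\Big)^{1/2}.
$$

**(T2) Matrix Bernstein inequality** (Tropp, 2015, Theorem 6.1.1). Let $G_i$ be independent centered $d_1\times d_2$ matrices with $\|G_i\|\le G$. If $\sum\mathbb EG_iG_i^\top$ and $\sum\mathbb EG_i^\top G_i$ have norm at most $v$, then
$$
\mathbb E\Big\|\sum_i G_i\Big\|\le\sqrt{2v\log(d_1+d_2)}+\tfrac13G\log(d_1+d_2).
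$$

**(T3) Performance difference** (Kakade and Langford, 2002). For any policy,
$$
v^*-v^\pi=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi[V^*(X_t)-Q^*(X_t,A_t)].
$$

**(T4) Assouad's lemma** (see Tsybakov, 2009, Chapter 2). Suppose the loss at $\sigma\in\{\pm1\}^p$ dominates a sum of nonnegative terms $l_u(\sigma_u)$ with $l_u(1)+l_u(-1)\ge s$. If data laws differing in one sign are within total variation $1/2$, the maximal risk is at least $ps/4$. A Kullback–Leibler divergence of at most $1/2$ suffices.

We also use three elementary facts about Hölder functions. First, $\Lambda(\kappa,c)\cdot\Lambda(\kappa,c')\subset\Lambda(\kappa,Ccc')$. Second, $\int f(y)\rho^{(k)}(y\mid\cdot,a)\,dy\in\Lambda(\kappa,c_0\|f\|_1)$. Third, the projection of $f\in\Lambda(\kappa,c)$ onto the span of $\xi$ has uniform error at most $Ccp^{-\kappa/d}$, and its coefficients on each cube have norm at most $cp^{-1/2}$.

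## B Technical Proofs

### Proof of Lemma 4.2

We first show by induction that $\|F_\tau-Q^*\|_\infty\le D_\tau$. This holds for $F_1=r^{(0)}$. Assume it for $\tau$, and write

$$
(F_\tau+\Gamma_\tau)(x,a)=\min\Big\{F_\tau(x,a)+2H,\ \ F_\tau(x,a)-\hat g_\tau(x,a)+\max_{a'}\hat g_\tau(x,a')\Big\}.
$$

The second entry is within $2e_\tau(x)$ of $\max_{a'}F_\tau(x,a')$, hence within $2e_\tau(x)+D_\tau$ of $V^*(x)$. The first entry is at least $V^*(x)-D_\tau$, because $|Q^*|\le H$. Averaging over $b$ gives $|\widetilde V_\tau-V^*|\le D_\tau+2e_\tau$. Integrating against $\gamma\rho^{(0)}$ completes the induction.

It follows that $|\widetilde V_s|\le3H+D_s$ for $s\ge1$. Also $\gamma^tD_{\tau-t}\le D_\tau$ by definition. Together these give $\gamma\|\widetilde V_{\tau-1}\|_\infty\le M_\tau$.

*(i)* Hold the functions $\Gamma_s$ fixed. Unrolling the definition of $\widetilde V_s$ gives

$$
\widetilde V_s(x)=\mathbb E_b\Big[\sum_{t=0}^{s-1}\gamma^t\{R_t+\Gamma_{s-t}(X_t,A_t)\}\ \Big|\ X_0=x\Big]. \tag{7}
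$$

The formula for the conditional mean follows from the Markov property.

For the second moment, put $G_t=\gamma^t\Gamma_{\tau-t}(X_t,A_t)\in[0,2H]$ for $1\le t<\tau$, and $\bar M=4H+D_\tau$. By (7), given the history up to $X_t$, the mean of $\sum_{s\ge t}G_s$ is at most $\gamma^t(3H+D_{\tau-t})+H\le\bar M$. Now

$$
\Big(\sum_tG_t\Big)^2\le2\sum_tG_t\Big(G_t+\sum_{s>t}G_s\Big).
$$

Condition the $t$-th term on the history up to $X_{t+1}$. The conditional second moment of $\sum_tG_t$ is then at most $2(2H+\bar M)\bar M\le3\bar M^2$. The rewards contribute at most $H$ to $|Y^\tau|$, and $H+\sqrt3\bar M\le2\bar M=M_\tau$.

*(ii)* If $20c_0H\epsilon>1$, the claim follows because regret is at most $2H$. Otherwise, use

$$
\mathbb ED_{\tau+1}\le\gamma\,\mathbb ED_\tau+2c_0\epsilon\,(8H+2\,\mathbb ED_\tau).
$$

Since $\gamma H+1=H$, induction gives $\mathbb ED_\tau\le H$. Substituting back,

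$$
\mathbb E\|e_\tau\|_1\le10H\epsilon,\qquad \mathbb ED_\tau\le\gamma^\tau H+20c_0H^2\epsilon.
$$

The greedy policy satisfies $V^*(x)-Q^*(x,\hat\pi(x))\le2e_\Upsilon(x)+2D_\Upsilon$. Under any policy, each $X_t$ has density at most $c_0$. By (T3), the regret is at most $2H(c_0\|e_\Upsilon\|_1+D_\Upsilon)$. Taking expectations proves the claim. ∎

### Proof of Lemma 4.3

We begin with a deterministic statement about (3).

**Lemma B.1.** *The matrices $S_u$ have the following properties.*

*(i) $S_uz=z$ for every $z\in\mathcal L_u+\operatorname{range}\Pi$.*

*(ii) $\|S_u\|_F^2\le q'+qL$.*

*(iii) If vectors $\eta_u\in\mathbb R^n$ satisfy $\int\eta_u\eta_u^\top d\omega\preceq\sigma^2I$, then $\|\int S_u\eta_u\,d\omega\|^2\le(1+2qL)\sigma^2$.*

*Proof.* The matrix $\bar\Pi_l=\int\Pi_{l,u}\,d\omega$ is positive semidefinite, has trace at most $q$, and has range inside that of $\Omega_l$. Hence the projections $\Omega_l$ are nested and $J_{l+1}<J_l/2$. There are at most $L$ levels. The projections $\Pi$ and $\Omega_l-\Omega_{l+1}$ have mutually orthogonal ranges and sum to $I$.

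For $z$ as in (i), we have $\Omega_lz\in\Omega_l\mathcal L_u$. So $\Pi_{l,u}z=\Pi_{l,u}\Omega_lz=\Omega_lz$, and (i) follows by summing over $l$. Part (ii) follows from the orthogonality of the ranges and $\operatorname{rank}\Pi_{l,u}\le q$.

For (iii), Jensen's inequality gives $\|\Pi\int\eta_u\,d\omega\|\le\sigma$. Let $v$ be a unit vector in the range of $\Omega_l-\Omega_{l+1}$. Then $v^\top\bar\Pi_lv\le2q/J_l$, so

$$
\int v^\top\Pi_{l,u}\eta_u\,d\omega=\int\langle\Pi_{l,u}v,\Omega_l\eta_u\rangle\,d\omega
\le(v^\top\bar\Pi_lv)^{1/2}\Big(\int\|\Omega_l\eta_u\|^2d\omega\Big)^{1/2}
\le\sqrt{\frac{2q}{J_l}}\,\sqrt{J_l}\,\sigma.
$$

Each level thus contributes a vector of squared norm at most $2q\sigma^2$, and these vectors are orthogonal. ∎

**Error at the sample points.** Let $g^\circ=\langle\Phi,w^\circ\rangle$ and $z^\circ=(g^\circ(X_i))_{i\le n}$. Since $g=\int\mu(u,\cdot)\,d\omega$, equation (6) gives $\|g-g^\circ\|_2\le\|\eta\|_{\rm op}$.

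Condition on $X_1,\dots,X_n$, which determine the matrices $S_u$. Write $\mu_u=(\mu(u,X_i))_i$ and $\eta_u=(\eta(u,X_i))_i$. By Lemma B.1(i), the conditional mean of $\hat z$ is

$$
\int S_u\mu_u\,d\omega=z^\circ+\int S_u\eta_u\,d\omega.
$$

The summands of $\hat z$ are conditionally independent. Its total variance is therefore at most

$$
c_0M^2\sum_i\int\|S_u\mathbf e_i\|^2d\omega\le c_0M^2(q'+qL).
$$

To bound the bias, put $v_i=\eta(\cdot,X_i)\in L^2(\omega)$. The matrix $\int\eta_u\eta_u^\top d\omega$ is the Gram matrix of the $v_i$. So Lemma B.1(iii) applies with $\sigma^2=\|\sum_iv_i\otimes v_i\|$.

We bound $\varsigma=\mathbb E\sigma^2/n$ by the argument of Rudelson (1999). We have $\|\mathbb E\,v_1\otimes v_1\|\le c_0\|\eta\|_{\rm op}^2$. Symmetrize, and apply (T1) on the span of the $v_i$, which has dimension at most $n$. This gives

$$
\varsigma\le c_0\|\eta\|_{\rm op}^2+2\bar\eta\sqrt{2\varsigma\log(2n)/n},
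\qquad\text{so}\qquad
\varsigma\le2c_0\|\eta\|_{\rm op}^2+8\bar\eta^2L/n.
$$

Combining bias and variance,

$$
\frac1n\mathbb E\|\hat z-z^\circ\|^2\le C\Big\{\frac{M^2(q'+qL)}n+qL\Big(\|\eta\|_{\rm op}^2+\frac{\bar\eta^2L}n\Big)\Big\}. \tag{8}
$$

**Error at new points.** Define $\|w\|_*^2=n^{-1}\sum_i\langle\Phi(X_i),w\rangle^2+B^2\|w\|^2/n$. The objective (4) at $w^\circ$ exceeds its minimum by exactly $\|\hat w-w^\circ\|_*^2$. Since that minimum is nonnegative,

$$
\|\hat w-w^\circ\|_*^2\le\frac{\|\hat z-z^\circ\|^2+B^2\|w^\circ\|^2}{n}. \tag{9}
$$

Let
$$
\mathcal D=\sup_{\|w\|\le1}\Big|\int|\langle\Phi,w\rangle|\,\nu\,d\lambda-\frac1n\sum_i|\langle\Phi(X_i),w\rangle|\Big|.
$$
Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) each cost a factor $2$. With independent uniform signs $s_i$, they give

$$
\mathbb E\mathcal D^2\le16\,\mathbb E\Big\|\frac1n\sum_is_i\Phi(X_i)\Big\|^2\le\frac{16B^2}n.
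$$

For every $w$ we have $\int|\langle\Phi,w\rangle|\,\nu\,d\lambda\le(1+\sqrt n\,\mathcal D/B)\|w\|_*$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\|\hat g-g^\circ\|_1\le5c_0\big(\mathbb E\|\hat w-w^\circ\|_*^2\big)^{1/2}.
$$

Together with (8), (9) and the bound on $g-g^\circ$, this proves the lemma. ∎

### Proof of Theorem 4.4

Fix $\tau$ and $a\neq1$, condition on the earlier folds, and write $V=\gamma\widetilde V_{\tau-1}$. In the transition regression, $W=Z_aY^\tau$ and $|Z_a|\le c_0$. Lemma 4.2(i) gives $\mathbb E[W^2\mid X_0,X_1]\le c_0^2M_\tau^2$. It also gives, for bounded $\varphi$,

$$
\mathbb E[W\varphi(X_1)\mid X_0=x]=\int\varphi(y)V(y)\,\Delta\rho^{(0)}(y\mid x,a)\,\lambda(dy). \tag{10}
$$

Hence $\mu(y,x)=V(y)\Delta\rho^{(0)}(y\mid x,a)$. By (2), decomposition (6) holds with $\beta_k=\alpha_kV$ and $\eta(y,x)=V(y)\delta_\rho(y\mid x,a)$. The boundedness assumptions and (2) imply $|\delta_\rho|\le C$. Since $|V|\le M_\tau$,

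$$
\|w^\circ\|\le c_0M_\tau,\qquad \bar\eta\le CM_\tau,\qquad \|\eta\|_{\rm op}\le M_\tau\varepsilon.
$$

In the reward regression, $\mathcal U$ is a single point and $\mu=\Delta r^{(0)}(\cdot,a)$. There (6) holds with $\beta=\bar\alpha$ and $\eta=\delta_r(\cdot,a)$, and the same bounds apply.

The two regression functions sum to $\Delta F_\tau(\cdot,a)$. Applying Lemma 4.3 with $q=K$ and $q'=0$, and summing over $a$, we obtain

$$
\mathbb E_\tau\|e_\tau\|_1\le CM_\tau\sqrt{K\log n_0}\,\big(\sqrt{\log n_0/n_0}+\varepsilon\big).
$$

Lemma 4.2(ii) completes the proof. ∎

### Proof of Theorem 4.6

Fix $\tau$ and condition on the earlier folds, so that $\zeta$ is fixed. We have $\|\xi(x)\|^2+\|\zeta(x)\|^2\le Cp$ and $\int\zeta\zeta^\top d\lambda\preceq(m+1)I$. Define

$$
t^{(k)}(x,a)=\int\zeta(y)\rho^{(k)}(y\mid x,a)\,dy,\qquad \epsilon_1=p^{-\kappa/d}+\sqrt{p\log(2p)/n_1}.
$$

Since $\rho^{(k)}\le c_0$, we have $\|t^{(k)}(x,a)\|\le C$.

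**Lemma B.2.** *For every $k\ge1$ and $a$, we have $\sup_x\|\hat t^{(k)}(x,a)\|\le C$ and*

$$
\mathbb E_\tau\sup_{\|v\|\le1}\big\|v^\top(\hat t^{(k)}-t^{(k)})(\cdot,a)\big\|_2\le C\epsilon_1.
$$

*Likewise, $|\hat r^{(k)}|\le C$ and $\mathbb E_\tau\|(\hat r^{(k)}-r^{(k)})(\cdot,a)\|_2\le C\epsilon_1$.*

*Proof.* Drop $k$ and $a$ from the notation. A feasible $\Theta$ in (5) has $O(p^2)$ entries of size at most $c_0/p$, so $\|\Theta\|\le C$. The vector $\xi(x)$ has $O(1)$ nonzero entries, each $O(\sqrt p)$, so $\|\Theta^\top\xi(x)\|\le C$.

Each coordinate of $\xi$ or $\zeta$ has $L^1$ norm at most $p^{-1/2}$. Hence $\Theta^*=\int\xi\,t^\top d\lambda$ is feasible. For a unit vector $v$ we have $\|v^\top\zeta\|_1\le C$, so $v^\top t\in\Lambda(\kappa,C)$. Therefore

$$
\|v^\top(t-\Theta^{*\top}\xi)\|_2\le Cp^{-\kappa/d}. \tag{11}
$$

Let $\Sigma$ and $\Xi$ be the means of $\hat\Sigma$ and $\hat\Xi$. Assumption 4.5(c) gives $\Sigma\succeq I/c_0$. With (11), it also gives $\|\Sigma\Theta^*-\Xi\|\le Cp^{-\kappa/d}$.

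Optimality in (5) implies $\|\hat\Sigma(\hat\Theta-\Theta^*)\|\le2\|\hat\Sigma\Theta^*-\hat\Xi\|$. Since $\hat\Theta$ and $\Theta^*$ have bounded norm,

$$
\|\hat\Theta-\Theta^*\|\le c_0\|\Sigma(\hat\Theta-\Theta^*)\|\le C\big(\|\hat\Sigma-\Sigma\|+\|\hat\Xi-\Xi\|+p^{-\kappa/d}\big).
$$

Each matrix averaged in $\hat\Sigma$ or $\hat\Xi$ has norm at most $Cp$. Its two second-moment matrices also have norm at most $Cp$, because $X$ and $X'$ have bounded densities. By (T2), the expected deviations are at most $C(\sqrt s+s)$, where $s=p\log(2p)/n_1$. If $s\le1$, this and (11) prove the claim. If $s>1$, the claim follows from boundedness.

For rewards, $\Theta^*=\int\xi\,r\,d\lambda$ has entries at most $p^{-1/2}$, and the same argument applies. ∎

**Decomposing the transition regression.** For $\tau=1$ its response is zero, so let $\tau\ge2$. Put $V=\gamma\widetilde V_{\tau-1}$. By definition,

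$$
\alpha_kV=\sum_{a'}b(a'\mid\cdot)\,\gamma\alpha_kF_{\tau-1}(\cdot,a')+\bar\Gamma\cdot2\gamma H\alpha_k.
$$

Lemma 4.2(i) gives $F_{\tau-1}(\cdot,a')\in\Lambda(\kappa,c_0(1+M_{\tau-1}))$, and $\gamma M_{\tau-1}\le M_\tau$. So the functions multiplying $b(a'\mid\cdot)$ and $\bar\Gamma$ lie in $\Lambda(\kappa,CM_\tau)$. Projecting each of them onto the span of $\xi$ gives

$$
\alpha_kV=w_k^\top\zeta+s_k,\qquad \max_u\|w_{k,u}\|\le CM_\tau p^{-1/2},\qquad \|s_k\|_\infty\le CM_\tau p^{-\kappa/d}.
$$

No regularity of $b$ or $\Gamma_{\tau-1}$ is used here. Similarly,

$$
\delta_\rho(y\mid x,a)=\phi(x)^\top\theta_0(y)+s_0(y,x),\qquad \|\theta_0(y)\|\le h,\qquad |s_0|\le Ch\,(p')^{-\kappa'/d}.
$$

The cube index of $X_1$ has conditional $\omega$-density at most $c_0$. By (10), $\mu(u,x)=p\int_{I_u}V(y)\Delta\rho^{(0)}(y\mid x,a)\,dy$. Substituting (2) yields (6) with

$$
\beta(u)=\sqrt p\,(w_{k,u})_{k\le K},\qquad \theta(u)=p\int_{I_u}V\theta_0\,dy,\qquad \eta=\eta_1+\eta_2,
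$$

where

$$
\begin{aligned}
\eta_1(u,x)&=p\sum_{k=1}^Kw_{k,u}^\top\,\Delta(t_u^{(k)}-\hat t_u^{(k)})(x,a),\\
\eta_2(u,x)&=p\int_{I_u}\Big\{\sum_{k=1}^Ks_k(y)\Delta\rho^{(k)}(y\mid x,a)+V(y)s_0(y,x)\Big\}dy.
\end{aligned}
$$

**Bounding the terms.** We have $q\le C$, $q'\le Cp'$ and $\|w^\circ\|\le CM_\tau$. Lemma B.2 gives $\|\Phi(x)\|^2\le Cp'$. The second remainder satisfies

$$
|\eta_2|\le CM_\tau\big(p^{-\kappa/d}+h(p')^{-\kappa'/d}\big).
$$

For the first remainder, the bound on $w_{k,u}$ gives

$$
\|\eta_1(\cdot,x)\|_{L^2(\omega)}^2\le CM_\tau^2\sum_k\|\Delta(t^{(k)}-\hat t^{(k)})(x,a)\|^2\le CM_\tau^2.
$$

Now let $\|\varphi\|_{L^2(\omega)}\le1$, so that $\sum_u\varphi(u)^2\le p$. The vectors $v_k$ with blocks $v_{k,u}=\varphi(u)w_{k,u}$ have norm at most $CM_\tau$, and

$$
\int\eta_1(u,x)\varphi(u)\,d\omega=\sum_kv_k^\top\Delta(t^{(k)}-\hat t^{(k)})(x,a).
$$

Lemma B.2 therefore gives $\mathbb E_\tau\|\eta_1\|_{\rm op}\le CM_\tau\epsilon_1$.

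For the reward regression, take $\beta=\bar\alpha$ and let $\phi^\top\theta$ be the projection of $\delta_r(\cdot,a)$. By Lemma B.2, the remainder is bounded and has expected $L^2$ norm at most $C(\epsilon_1+h(p')^{-\kappa'/d})$.

**Conclusion.** Apply Lemma 4.3 conditionally on the source folds, and then average over them. This gives $\mathbb E_\tau\|e_\tau\|_1\le\epsilon M_\tau$ with

$$
\epsilon=C\Big\{\sqrt{\frac{p'}{n_0}}+\frac{\log n_0}{\sqrt{n_0}}+\sqrt{\log n_0}\,\big(\epsilon_1+h(p')^{-\kappa'/d}\big)\Big\}. \tag{12}
$$

For the stated $p$ and $p'$, this is at most $C\log(n_1)\,\mathfrak r(n_0,n_1,h)$. Since $\gamma^\Upsilon\le1/n_0$, Lemma 4.2(ii) completes the proof. ∎

### Proof of Corollary 4.7

We may assume $H\le\sqrt{n_0}$, since otherwise the bound exceeds $2H$. Fix $\tau$ and $a$, and put $g=\Delta F_\tau(\cdot,a)$. By (7), $|g|\le6H^2$, so clipping does not increase the error. There are $J\le C\log^2n_1$ candidates. One of them, $g_*$, has $p$ and $p'$ within constant factors of those in Theorem 4.6, and so obeys (12).

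Condition on the candidates. Let $\|\cdot\|_{1,n}$ be the empirical $L^1$ norm on the validation sample, and let $\hat\jmath$ be the selected index. Then

$$
\|g_{\hat\jmath}-g_*\|_{1,n}\le\mathrm{sc}_{\hat\jmath}+\mathrm{sc}_*\le2\,\mathrm{sc}_*
\le2\|g_*-g\|_{1,n}+2\max_j\Big|\frac1{n_0}\sum_i\operatorname{sgn}(g_*-g_j)(X_{i,0})\{W_i-g(X_{i,0})\}\Big|.
$$

Each average in the maximum is centered, with variance at most $CM_\tau^2/n_0$. So the maximum has mean at most $CM_\tau\sqrt{J/n_0}$. The multiplicative Chernoff bound and a union bound give

$$
\mathbb E\max_j\Big\{\int|g_j-g_*|\,\nu\,d\lambda-2\|g_j-g_*\|_{1,n}\Big\}\le\frac{CH^2\log(2J)}{n_0}\le\frac{CM_\tau\log n_1}{\sqrt{n_0}}.
$$

Hence $\mathbb E_\tau\|g_{\hat\jmath}-g\|_1\le CM_\tau\log(n_1)\,\mathfrak r(n_0,n_1,h)$, and Lemma 4.2(ii) applies. ∎

### Proof of Theorem 4.8

All rewards take values $\pm1$, with means at most $1/2$ in absolute value. Unless stated otherwise, all state and action distributions are uniform and all source rewards have mean zero. We take $\alpha_1\equiv\bar\alpha_1=1$ and the other coefficients zero. By (T3), regret is at least the expected loss $V^*-Q^*$ at the first decision.

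Fix a smooth nonzero $\chi$ supported inside the unit cube, with $\int\chi=0$ and $|\chi|\le1$. Let $\chi_u$ be its rescaled copies on $p$ congruent subcubes, and put $\chi_\sigma=\sum_u\sigma_u\chi_u$ for $\sigma\in\{\pm1\}^p$. Then $\chi_\sigma\in\Lambda(\kappa,Cp^{\kappa/d})$, and likewise for $\kappa'$.

**(a)** Let $r^{(0)}(x,a)=\vartheta\,\mathbb I(a=2)\chi_\sigma(x)$, so that $\Delta Q^*(\cdot,2)=\vartheta\chi_\sigma$. The first-decision losses on cube $u$ under $\sigma_u=\pm1$ sum to $\vartheta\|\chi\|_1/p$. If $N$ observations carry this reward, changing one sign gives divergence at most $CN\vartheta^2/p$. By (T4), the maximal regret is at least $c\vartheta$ whenever $N\vartheta^2\le cp$.

For the first term of $\mathfrak r$, make source 1 equal to the target. Take $N=N_0+N_1$, $p\asymp N^{d/(2\kappa+d)}$ and $\vartheta=cp^{-\kappa/d}$.

For the third term, keep the source reward zero. If $h^2N_0\ge1$, take $N=N_0$, $p\asymp(h^2N_0)^{d/(2\kappa'+d)}$ and $\vartheta=chp^{-\kappa'/d}$. If $h^2N_0<1$, the third term is dominated by the second.

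For the second term, give the target and source 1 the density $1+\frac12\mathbb I(a=2)\chi(y)$. Let $r^{(0)}(x,a)=s\vartheta\chi(x)$ with $s=\pm1$. The effects are shared, and $V^*=s\vartheta\chi+\text{const}$. Hence

$$
\Delta Q^*(x,2)=s\gamma\vartheta\|\chi\|_2^2/2.
$$

The divergence between the two signs is at most $CN_0\vartheta^2$. Take $\vartheta=cN_0^{-1/2}$ and apply (T4) with one sign. The largest of the three bounds is at least a third of their sum.

**(b)** Let $r^{(0)}(x,a)=\vartheta\chi_\sigma(x)$ for both actions. All effects vanish and $Q^*=r^{(0)}$. Apply (T4) to the $L^1$ loss, with $p\asymp N_0^{d/(2\kappa+d)}$ and $\vartheta=cp^{-\kappa/d}$.

**(c)** Put $\chi_0(x)=\chi(2x)$, and now place the $p$ subcubes inside $[1/2,1]^d$. With $s=\pm1$, $\vartheta=cp^{-\kappa/d}$ and a small constant $c_1>0$, let

$$
\rho^{(0)}(y\mid x,a)=1+\tfrac14\mathbb I(a=2)\chi_0(y)+c_1\chi_0(x)\chi_\sigma(y),\qquad r^{(0)}(x,a)=s\vartheta\chi_\sigma(x).
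$$

Source 1 has the same density without the last term, so the effects are shared. The functions $1,\chi_0,\chi_\sigma$ are orthogonal. The Bellman equation therefore gives

$$
V^*=s\vartheta\chi_\sigma+s\vartheta\gamma c_1\|\chi_\sigma\|_2^2\,\chi_0+\text{const},\qquad
\Delta Q^*(x,2)=\tfrac14s\vartheta\gamma^2c_1\|\chi_\sigma\|_2^2\|\chi_0\|_2^2.
$$

Both squared norms equal $2^{-d}\|\chi\|_2^2$, so the optimal action is determined by $s$, with a gap of order $\vartheta$.

Draw $\sigma$ uniformly. Except with probability $CN_0^2/p$, no subcube contains both an initial state and a next state. On this event, reversing $s$ together with the signs of the subcubes containing initial states leaves the likelihood unchanged. The two mixtures over $\sigma$ are thus within total variation $CN_0^2/p$. Take $p$ to be a large multiple of $N_0^2$ and apply (T4) to $s$.

**(d)** We use a hidden correlation between the behavior policy and the baseline, as in Robins et al. (2009). Choose a smooth compactly supported $\upsilon$ with $\sum_{u\in\mathbb Z^d}\upsilon(x-u)^2=1$. For independent uniform signs $\sigma_u$, let

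$$
f_\sigma(x)=c_1\sum_u\sigma_u\,\upsilon(p^{1/d}x-u),
$$

with $c_1$ small enough that $|f_\sigma|\le1/2$. Then $\mathbb E_\sigma f_\sigma(x)=0$ and $\mathbb E_\sigma f_\sigma(x)^2=c_1^2$. With uniform transitions and $\vartheta=cp^{-\kappa/d}$, set

$$
b(a\mid x)=\tfrac12\{1+(-1)^af_\sigma(x)\},\qquad r^{(0)}(x,a)=s\vartheta\{f_\sigma(x)-(-1)^ac_1^2\}.
$$

Take $r^{(1)}(x,a)=(-1)^a/2$ and $\bar\alpha_1=-2s\vartheta c_1^2$. Then $h=0$ and $\Delta Q^*(x,2)=-2s\vartheta c_1^2$.

Since $\mathbb E_\sigma[b(a\mid x)r^{(0)}(x,a)]=0$, the averaged likelihood of one observation does not depend on $s$. Except with probability $CN_0^2/p$, no two observed states lie in the support of the same bump. On that event the averaged likelihood factorizes, so it is also free of $s$. Take $p$ to be a large multiple of $N_0^2$ and apply (T4) to $s$. ∎
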